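# A LEGENDRE CONDITION ON THE MULTIPLIER IN STATE-CONSTRAINED PARABOLIC PROBLEMS WITH TIME DEPENDENT BOUNDARY CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear parabolic equations on smooth domains of any dimension, with bounded time dependent controls acting through a boundary term $b(x,t,y)\,\eta(x)\cdot u(t)$. The cost contains a Tikhonov term of weight $\nu>0$ and no point observations on the boundary. Pointwise state constraints may be active on the controlled boundary, provided that $b\neq0$ and $\eta$ is Lipschitz there. We compute the noncompact part of the Hessian of the Lagrangian. It leads to a condition of Legendre type, with the sharp constant $4\ln 2/\pi$, on the mass that the multiplier places on the boundary at a single instant. Together with positivity on a critical cone, this condition implies quadratic growth in $L^2$. Its non-strict form is necessary at the final time, given a Slater condition, nondegenerate boundary contact and inactive control bounds. In an example with trivial critical cone, local optimality holds for $\nu>4\ln2/\pi$ and fails for $\nu<4\ln2/\pi$.

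**Key words.** Boundary control, bilinear control, semilinear parabolic equations, pointwise state constraints, second order conditions, Legendre condition

**AMS subject classifications.** 49K20, 35K58, 26D15

## 1. Introduction

If the control enters a parabolic equation affinely and the cost contains a Tikhonov term, the Hessian of the Lagrangian is usually the sum of $\nu\|v\|_{L^2}^2$ and a weakly continuous form. The Legendre condition then reduces to $\nu>0$. In this paper we ask what the Legendre condition is when the multiplier of a state constraint lives on the controlled boundary.

The question comes from section 7.5 of Raymond and Tröltzsch [10]. They consider time dependent boundary controls and a boundary term $b(x,t,y)u$, as in the control of a heat transfer coefficient. They obtain continuity of the Hessian when the data of the adjoint equation lie in $L^\gamma$ for some $\gamma>1$, so measures are just excluded. Pointwise constraints on the closed cylinder are excluded for a second reason as well: $L^2$ controls just fail to produce bounded states.

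It turns out that a new condition appears in this limiting case. After removal of a term that vanishes on bounded critical directions, the Hessian is bounded in $L^2$ for every multiplier $\lambda$. However, each instant $t$ at which $\lambda$ charges the boundary can contribute a scale invariant, noncompact term. For the heat operator, the resulting condition is positivity of the matrix

$$\nu\,\mathrm{Id}+\frac{4\ln 2}{\pi}\int_{\Gamma\times\{t\}} b\,b_y\,\eta\,\eta^\top d\lambda \tag{1.1}$$

on those components $i$ of the control for which $\int_{\Gamma\times\{t\}}b\,\eta_i\,d\lambda=0$. The latter equality is forced whenever $u_i$ stays away from its bounds just before $t$.

Under the assumptions of section 2, we prove that this condition and positivity on a critical cone imply quadratic growth in $L^2$. The dimension and the shape of the contact set are arbitrary. We prove necessity, under constraint qualifications and hypotheses on the control bounds, for nondegenerate contact at the final time and for finitely many point constraints. An example shows that no condition on the critical cone can replace (1.1). Controls with free dependence on $x$, and controls entering nonlinearly, are not treated.

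Let us recall the earlier work on pointwise constraints in the whole cylinder. Casas, de los Reyes and Tröltzsch [4] proved sufficiency on the non-extended critical cone for distributed controls in dimension one. Time dependent distributed controls were treated in any dimension in [10] and [6]. Krumbiegel and Rehberg [8] reached dimensions two and three using an extended cone, with local optimality in $L^\infty$. Casas, Mateos and Rösch [5] obtained local optimality in $L^2$ for distributed controls, again with an extended cone in these dimensions. Recently, Casas, Chrysafinos and Mateos [3] dealt with Neumann control of a reaction-diffusion system. They use an extended cone and the special structure of the system, and they describe the general semilinear case as open. Bilinear distributed controls with constraints that are integral in space are studied in [2]. We know of no earlier condition of the type (1.1).

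Several ideas are borrowed. The contradiction argument of section 6.1 follows the pattern of [4]. The localization by defect measures is that of Lions [9]. The cancellation in Lemma 5.1 is analogous to Wente's inequality [12], and the lower bound in that lemma is an integrated form of a known inequality for fractional derivatives [1].

Sections 2 and 3 contain the assumptions and the first order conditions. Section 4 gives estimates for the Green function, and section 5 determines the structure of the Hessian. The second order conditions are proved in section 6. Special cases and the example follow in section 7.

## 2. The optimal control problem

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain with boundary $\Gamma$ and outer normal $n$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Problem **(P)** is to minimize

$$J(u)=\int_{\overline Q}F(x,t,y_u)\,d\mu+\frac\nu2\int_0^T|u-u_d|^2dt,$$

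where $y=y_u$ solves

$$\begin{aligned} y_t+Ay+d(x,t,y)&=0&&\text{in }Q,\\ \partial_{n_A}y+b_0(x,t,y)+b(x,t,y)\,\eta(x)\cdot u(t)&=0&&\text{on }\Sigma,\\ y(\cdot,0)&=y_0&&\text{in }\Omega,\end{aligned}\tag{2.1}$$

under the constraints

$$u\in U_{ad}=\{u\in L^\infty(0,T)^\ell: u_a\le u\le u_b\},\qquad \psi_a\le y_u\le\psi_b\ \text{ on }K.\tag{2.2}$$

Here $K\subset\overline Q$ is compact, and $K=\overline Q$ is allowed.

We write $X=(x,t)$, $Y=(x',s)$, $Z=(x'',s')$ and $\varrho(X,Y)=|x-x'|+|t-s|^{1/2}$. "Hölder" always means Hölder continuous of exponent $1/2$ with respect to $\varrho$. The $L^2$ norm is denoted by $\|\cdot\|$. Our **General Assumptions** are the following.

**(A1)** $\Gamma$ is of class $C^\infty$. The operator $A=-\sum D_i(a_{ij}D_j)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^\infty(\overline\Omega)$.

**(A2)** The Borel functions $d,b_0,b,F$ are $C^3$ in $y$. They and their $y$-derivatives up to order three are bounded for bounded $y$. The functions $b,b_y$ are locally Lipschitz on $\overline\Sigma\times\mathbb R$. Moreover, $\nu>0$, $\eta\in L^\infty(\Gamma)^\ell$ and $u_a,u_b,u_d\in L^\infty(0,T)^\ell$.

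**(A3)** The bounds $\psi_a<\psi_b$ are continuous, $y_0\in C(\overline\Omega)$, and $\psi_a(x,0)<y_0(x)<\psi_b(x,0)$ whenever $(x,0)\in K$.

Let $G_0(X,Y)\geq 0$ be the Neumann Green function of $\partial_t+A$, set to zero for $t\le s$. Under (A1) it satisfies [7]

$$|D_x^j\partial_t^lG_0(X,Y)|\le C(t-s)^{-(N+j+2l)/2}e^{-c|x-x'|^2/(t-s)},\qquad j+2l\le2.\tag{2.3}$$

We call a finite measure $\omega$ on $\overline Q$ *tame* if

$$\operatorname*{ess\,sup}_{s}\int_{\overline Q}\int_\Gamma G_0(X,Y)\,dS(x')\,d|\omega|(X)<\infty .$$

**(A4)** The measure $\mu$ is tame.

This admits $dx\,dt$, $dS\,dt$, $dx\otimes\delta_T$, $\delta_x\otimes dt$ with $x\in\overline\Omega$, and $\delta_{(x,t)}$ with $x\in\Omega$.

A state is a solution in $C(\overline Q)$ of the integral equation obtained from (2.1) by means of $G_0$. It is unique by Gronwall's lemma. We fix a feasible control $\bar u$ with state $\bar y$, and a bar indicates evaluation at $\bar y$. The *contact set* is

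$$K_0=\{X\in K:\bar y(X)=\psi_a(X)\text{ or }\bar y(X)=\psi_b(X)\}.$$

It is a compact subset of $\{t>0\}$. On $K_0$ we put $\varsigma=1$ where $\bar y=\psi_b$ and $\varsigma=-1$ where $\bar y=\psi_a$. Let $K_\Gamma=K_0\cap\overline\Sigma$.

**(A5)** $\bar b\ne0$ on $K_\Gamma$, and $\eta$ is Lipschitz near the projection of $K_\Gamma$ onto $\Gamma$.

Assumptions (A1)–(A5) hold throughout. On $\Gamma$ we set $\gamma=(\sum a_{ij}n_in_j)^{-1/2}$ and $\hat\eta=\gamma\eta$.

## 3. First order optimality conditions

The coefficients $\alpha=\bar d_y$ and $\beta=\bar b_{0,y}+\bar b_y\,\eta\cdot\bar u$ of the linearized equation are bounded. Its Green function $G$ solves the Volterra equation

$$G(X,Z)=G_0(X,Z)-\int_QG_0(X,Y)\alpha(Y)G(Y,Z)\,dY-\int_\Sigma G_0(X,Y)\beta(Y)G(Y,Z)\,dY.\tag{3.1}$$

Iteration, using (2.3) and $\int_{s'}^t(t-s)^{-1/2}(s-s')^{-1/2}ds=\pi$, gives

$$\int_\Omega|G(X,Y)|\,dx'\le C,\qquad\int_\Gamma|G(X,Y)-G_0(X,Y)|\,dS(x')\le C.\tag{3.2}$$

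Since $t^{-1/2}\in L^{5/3}(0,T)$, the implicit function theorem applies to the integral form of (2.1) in $C(\overline Q)\times L^{5/2}(0,T)^\ell$. Thus $u\mapsto y_u$ and $J$ are $C^2$, with Lipschitz second derivatives, near $\bar u$ in $L^{5/2}$. The first and second derivatives of the state in a direction $v$ are

$$z_v(X)=\int_0^tk(X,s)\cdot v(s)\,ds,\qquad k(X,s)=-\int_\Gamma G(X,Y)\bar b(Y)\eta(x')\,dS(x'),$$

$$w_v(X)=-\int_QG(X,\cdot)\,\bar d_{yy}z_v^2-\int_\Sigma G(X,\cdot)(\bar b_{0,yy}+\bar b_{yy}\eta\cdot\bar u)z_v^2-2\int_\Sigma G(X,\cdot)\,\bar b_yz_v\,\eta\cdot v.\tag{3.3}$$

For $u\in U_{ad}$ and $v=u-\bar u$ we have $\|v\|_{L^{5/2}}\le C\|v\|^{4/5}$. Hence, if $\|v\|$ is small,

$$\|z_v\|_\infty\le C\|v\|^{4/5},\qquad\|y_u-\bar y-z_v\|_\infty\le C\|v\|^{8/5},\tag{3.4}$$

and the remainders in the second order expansions of $y_u$ and $J$ are $O(\|v\|^{12/5})$.

Let $\mathcal R=\{\rho(u-\bar u):\rho\ge0,\ u\in U_{ad}\}$. A *multiplier* is a finite measure $\lambda$ on $K_0$ with $\varsigma\lambda\ge0$ such that the Lagrangian $\mathcal L(u)=J(u)+\int y_u\,d\lambda$ satisfies $\mathcal L'(\bar u)v\ge0$ on $\mathcal R$. We have $\mathcal L'(\bar u)v=\int_0^TH\cdot v\,ds$ with the integrable function

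$$H(s)=\nu(\bar u-u_d)(s)+\int k(X,s)\,d(\bar F_y\mu+\lambda)(X).\tag{3.5}$$

Therefore $H_iv_i\ge0$ a.e. for all $v\in\mathcal R$ and all $i$. By [13], a multiplier exists if $\bar u$ is locally optimal in $L^\infty$ and the following Slater condition holds.

**(S)** There is $v_0\in\mathcal R$ with $\varsigma z_{v_0}<0$ on $K_0$.

## 4. Regularity results for the linearized and the adjoint equations

**Lemma 4.1.** *For $s'<s<t$ and $0\le\theta\le1$,*

$$\int_\Gamma|G(X,Y)|\,\varrho(X,Y)^\theta dS(x')\le C(t-s)^{(\theta-1)/2},\tag{4.1}$$

$$\int_\Gamma|G(X,Z)-G(Y,Z)|\,dS(x'')\le C\varrho(X,Y)^{1/2}(s-s')^{-3/4},\tag{4.2}$$

$$\int_\Gamma G(X,Y)\,dS(x')=\frac{\gamma(x)}{\sqrt{\pi(t-s)}}+O(1)\quad\text{uniformly for }x\in\Gamma.\tag{4.3}$$

*For fixed $x\in\Omega$, the integral $\int_\Gamma|G(X,Y)|\,dS(x')$ is bounded. The $G_0$-potentials over $Q$ and $\Sigma$ map bounded densities continuously to Hölder functions on $\overline Q$.*

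*Proof.* Estimate (4.1) and the statement for $x\in\Omega$ follow from (2.3) and (3.2).

For $G_0$, estimate (4.2) is immediate if $\varrho(X,Y)^2\ge s-s'$. Otherwise it follows by integrating the derivative bounds (2.3) along a path from $Y$ to $X$. The same argument works for $s=t$, and with $\Omega$ in place of $\Gamma$. This gives the statement on potentials. By (3.1), the contribution of $G-G_0$ to (4.2) is at most

$$C\varrho(X,Y)^{1/2}\int_{s'}^s(s-\tau)^{-3/4}(\tau-s')^{-1/2}d\tau+C\int_s^t(t-\tau)^{-1/2}(\tau-s')^{-1/2}d\tau,$$

which obeys the required bound.

For (4.3), take $\zeta\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal near $\Gamma$ to the distance from $\Gamma$ in the metric $(a_{ij})^{-1}$. Then $\sum a_{ij}D_i\zeta D_j\zeta=1$ near $\Gamma$ and $|\nabla\zeta|=\gamma$ on $\Gamma$. The function $U=(\pi t)^{-1/2}e^{-\zeta^2/4t}$ has zero conormal derivative and initial trace $\gamma^{-1}dS$. Moreover, $|U_t+AU|\le Ct^{-1}e^{-\zeta^2/8t}$. Integration over the level sets of $\zeta$ gives

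$$\int_\Omega G_0(X,Y)e^{-\zeta(x')^2/8s}dx'\le C\sqrt{s/(t-s)}.$$

By Duhamel's formula, $U(X)-\int_\Gamma G_0(X,(x',0))\gamma(x')^{-1}dS(x')$ is therefore bounded. Now (4.3) follows from (2.3), (3.2) and the Lipschitz continuity of $\gamma$. □

In particular, $\bar y$ is Hölder away from $t=0$. With (A5), we obtain for $X\in K_\Gamma$

$$k(X,s)=-\frac{\bar b(X)\hat\eta(x)}{\sqrt{\pi(t-s)}}+O\big((t-s)^{-1/4}\big).\tag{4.4}$$

We call a quadratic form on $L^2$ *compact* if it is bounded and tends to zero along weakly null sequences. By dominated convergence, the integral of a uniformly bounded family of compact forms against a finite measure is compact.

**Lemma 4.2.** (i) *If $\omega$ is tame, then $v\mapsto z_v$ is compact from $L^2(0,T)^\ell$ to $L^2(|\omega|)$.*

(ii) *Let $\omega$ be any finite measure, with adjoint state $p=\int G(X,\cdot)\,d\omega(X)$. Then $|p|\,dx\,dt$ and $|p|\,dS\,dt$ are tame, with bounds depending only on $|\omega|(\overline Q)$.*

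(iii) *The form $J''(\bar u)v^2-\nu\|v\|^2$ is compact.*

*Proof.* (i) By Schur's test, the part of the kernel $k$ with $t-s<\varepsilon$ defines an operator of norm $O(\varepsilon^{1/4})$. The remaining kernel is bounded, hence Hilbert–Schmidt.

(ii) The $L^1(\Omega)$ and $L^1(\Gamma)$ norms of $p(\cdot,s)$ are at most $C\int_{\{t>s\}}(t-s)^{-1/2}d|\omega|$. Multiply by $(s-s')^{-1/2}$ and integrate over $s>s'$.

(iii) The form equals $\int(\bar F_{yy}z_v^2+\bar F_yw_v)\,d\mu$. Let $p$ correspond to $\omega=\bar F_y\mu$. By (A4), $p\in L^\infty(0,T;L^1(\Gamma))$. By (3.3) and (ii), the form consists of integrals of $z_v^2$ against tame measures and of the term $-2\int_\Sigma p\,\bar b_yz_v\,\eta\cdot v$. This term is bounded by $C\|v\|(\int_\Sigma|p|z_v^2)^{1/2}$, so (i) applies. □

## 5. Structure of the second derivative

### 5.1. A scale invariant form

Put $\Lambda=4\ln2/\pi$. For $\phi\in L^2(0,\infty)$ define

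$$W(\phi)=\frac2\pi\iint_{0<\sigma<\tau}\frac1{\sqrt\sigma}\Big(\frac1{\sqrt{\tau-\sigma}}-\frac1{\sqrt\tau}\Big)\phi(\sigma)\phi(\tau)\,d\sigma\,d\tau.$$

We write $W(\cdot,\cdot)$ for the associated symmetric bilinear form. The form $W$ is invariant under the dilations $\phi\mapsto r^{-1/2}\phi(\cdot/r)$.

For $f\in L^2(0,T)$, extended by zero, let $W_t(f)=W(f(t-\cdot))$. If $f$ is bounded, then

$$W_t(f)=2I(f\,If)(t)-(If)(t)^2,\qquad If(t)=\int_0^t\frac{f(s)\,ds}{\sqrt{\pi(t-s)}}.$$

Neither of these two terms is bounded on $L^2$, but their difference is.

**Lemma 5.1.** (i) $0\le W(\phi)\le\Lambda\|\phi\|^2$.

(ii) *For each $\varepsilon>0$, there are subspaces of $C_c(0,1)$ of any finite dimension on which $W(\phi)\ge(\Lambda-\varepsilon)\|\phi\|^2$.*

(iii) *Let $|E\cap(0,r)|=o(r)$ as $r\to0$. Then $|W(\phi,\psi)|\le o(1)\|\phi\|\|\psi\|$ as $r\to0$, uniformly for all $\psi$ and all $\phi$ vanishing outside $E\cap(0,r)$.*

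*Proof.* The substitution $\varphi(a)=e^{a/2}\phi(e^a)$ is an isometry onto $L^2(\mathbb R)$. It gives

$$W(\phi)=\frac1\pi\iint\Phi(a-a')\varphi(a)\varphi(a')\,da\,da',\qquad\Phi(a)=(1-e^{-|a|})^{-1/2}-1.$$

By the binomial series, $\Phi$ is a sum of positive multiples of $e^{-n|a|}$, $n\ge1$. Hence its Fourier transform is positive. The substitution $\rho^2=1-e^{-|a|}$ yields

$$\int_{\mathbb R}\Phi=2\int_0^1\frac{2\,d\rho}{1+\rho}=4\ln2.$$

This proves (i).

For a nonzero $\varphi\in C_c(\mathbb R)$, the Rayleigh quotient of $\varphi(\cdot/L)$ tends to $\Lambda$ as $L\to\infty$. Widely separated translates of such a function, supported in $a<0$, are orthogonal and have arbitrarily small cross terms. This proves (ii).

In (iii), the set $E_r=\ln(E\cap(0,r))$ meets every unit interval in measure $o(1)$, uniformly. Since $\Phi\in L^1$, it follows that $\sup_a\int_{E_r}\Phi(a-a')\,da'\to0$. Schur's test concludes the proof. □

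Let $h_\theta(\sigma,\tau)=\sigma^{-\theta}(\tau-\sigma)^{\theta-1}$.

**Lemma 5.2.** *Let $0<\theta<1/2$ and $|\mathcal K|\le h_\theta$ on $\{0<\sigma<\tau<T\}$. Then the quadratic form with kernel $\mathcal K$ has norm at most $C_\theta$. It is compact if $\mathcal K$ vanishes for small $\tau$, or if $|\mathcal K|\le C\tau^\varepsilon h_\theta$ for some $\varepsilon>0$.*

*Proof.* The substitution above turns $h_\theta$ into convolution with the integrable function $e^{-(1/2-\theta)a}(1-e^{-a})^{\theta-1}$, $a>0$. This gives the bound.

Suppose that $\mathcal K=0$ for $\tau<\tau_0$. Then $\mathcal K$ is square integrable on $\{\sigma<\tau_0/2\}$, and it is bounded by the weakly singular kernel $C(\tau-\sigma)^{\theta-1}$ elsewhere. So the form is compact. The last case is a limit in norm of such forms. □

In particular,

$$W_t(f)-W_t(\chi_{(t-r,t)}f)\ \text{ is compact for every }r>0.\tag{5.1}$$

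### 5.2. The Hessian of the Lagrangian

By (A5), we can fix a Hölder function $\kappa$ on $\overline Q$ that equals $\bar b_y/\bar b$ on a neighbourhood of $K_\Gamma$ in $\overline\Sigma$. The rest of $\overline\Sigma$ has positive distance from $K_0$. Hence

$$|\bar b_y(Y)-\kappa(X)\bar b(Y)|\le C\varrho(X,Y)^{1/2}\qquad(X\in K_0,\ Y\in\overline\Sigma).\tag{5.2}$$

For bounded $v$ and $X\in K_0$, put $q_X(v)=w_v(X)-\kappa(X)z_v(X)^2$.

**Lemma 5.3.** *The forms $q_X$ extend to $L^2$ and are bounded uniformly in $X\in K_0$. If $x\in\Omega$, then $q_X$ is compact. If $x\in\Gamma$, then $q_X(v)-(\bar b\bar b_y)(X)\,W_t(\hat\eta(x)\cdot v)$ is compact.*

*Proof.* By Lemma 4.2 with $\omega=\delta_X$, the first two terms of (3.3) are compact and uniformly bounded. The rest of $q_X(v)$ is

$$2\iint_{0<\sigma<\tau<t}v(t-\sigma)^\top\mathcal K_X(\sigma,\tau)\,v(t-\tau)\,d\sigma\,d\tau,$$

where, with $Y=(x',t-\sigma)$ and $Z=(x'',t-\tau)$,

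$$\mathcal K_X=\iint_{\Gamma\times\Gamma}G(X,Y)\big[\bar b_y(Y)G(Y,Z)-\kappa(X)\bar b(Y)G(X,Z)\big]\bar b(Z)\,\eta(x')\eta(x'')^\top dS\,dS.$$

The bracket equals

$$\bar b_y(Y)\big(G(Y,Z)-G(X,Z)\big)+\big(\bar b_y(Y)-\kappa(X)\bar b(Y)\big)G(X,Z).$$

By (4.1), (4.2) and (5.2),

$$|\mathcal K_X|\le C\sigma^{-1/4}\big((\tau-\sigma)^{-3/4}+\tau^{-1/2}\big)\le Ch_{1/4}.$$

Lemma 5.2 gives the uniform bound.

Put $\mathcal K^0_X=0$ if $x\in\Omega$. If $x\in\Gamma$, put

$$\mathcal K_X^0=\tfrac1\pi(\bar b\bar b_y)(X)\,\hat\eta(x)\hat\eta(x)^\top\sigma^{-1/2}\big((\tau-\sigma)^{-1/2}-\tau^{-1/2}\big).$$

Then $|\mathcal K_X^0|\le Ch_{1/4}$. We claim that also $|\mathcal K_X-\mathcal K^0_X|\le C_X\tau^{1/4}h_{1/2}$.

For $x\in\Omega$ this holds because $\int_\Gamma|G(X,Y)|\,dS$ is bounded. For $x\in\Gamma$, replace $\bar b$, $\bar b_y$ and $\eta$ in $\mathcal K_X$ by their values at $X$. By their Hölder continuity at $X$, the triangle inequality and (4.1), the error is $O(\tau^{1/4}h_{1/2})$. By (4.1), (4.3) and the identity $\kappa\bar b=\bar b_y$ at $X$, the resulting kernel is $\mathcal K^0_X+O(\tau^{1/2}h_{1/2})$. This proves the claim.

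The geometric mean of the two bounds gives $|\mathcal K_X-\mathcal K_X^0|\le C_X\tau^{1/8}h_{3/8}$, and Lemma 5.2 applies. □

For a multiplier $\lambda$, define

$$q(v)=\mathcal L''(\bar u)v^2-\int\kappa\,z_v^2\,d\lambda,$$

$$B(t)=\int_{\Gamma\times\{t\}}\bar b\,\hat\eta\,d\lambda,\qquad M(t)=\int_{\Gamma\times\{t\}}\bar b\,\bar b_y\,\hat\eta\hat\eta^\top d\lambda .$$

Only countably many $M(t)$ are nonzero, and $\sum_t|M(t)|<\infty$. The subtraction in $q$ is needed. For instance, if $\lambda$ is a single boundary atom at which $\bar b_y\eta\ne0$, then (4.4) shows that the subtracted term is unbounded on $L^2$.

**Theorem 5.4.** *The form $q$ extends to a bounded form on $L^2(0,T)^\ell$, and*

$$q(v)=\nu\|v\|^2+\sum_t\sum_{i,j}M_{ij}(t)\,W_t(v_i,v_j)+\text{a compact form}.\tag{5.3}$$

*Proof.* We have $q=J''(\bar u)+\int q_X\,d\lambda$. By Lemmas 4.2 and 5.3, this equals

$$\nu\|v\|^2+\int_{K_\Gamma}\bar b\bar b_y\,W_t(\hat\eta(x)\cdot v)\,d\lambda(x,t)$$

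up to a compact form. The slices $\Gamma\times\{t\}$ charged by $|\lambda|$ give the sum in (5.3). Let $\lambda'$ be the rest of $\lambda|_{K_\Gamma}$. It remains to show that its contribution is compact.

Let $v_n\rightharpoonup0$. Along a subsequence, $|v_n|^2dt$ converges weakly-$*$ to a measure $\omega$ on $[0,T]$. By (5.1) and Lemma 5.1(i),

$$\limsup_nW_t(\hat\eta(x)\cdot v_n)\le C\inf_{r>0}\omega([t-r,t])=C\omega(\{t\}).$$

The right side vanishes except for countably many $t$, hence $|\lambda'|$-almost everywhere. Dominated convergence completes the proof. □

## 6. Second order conditions

### 6.1. Sufficient conditions

Fix a multiplier $\lambda$. On $\mathcal R$ consider the nonnegative convex functional

$$D(v)=\int_0^TH\cdot v\,dt+\int|z_v|\,d|\lambda|+\max_{K_0}(\varsigma z_v)^+.$$

The bounded critical directions form the cone $\mathcal C_0=\{v\in\mathcal R:D(v)=0\}$. For $v\in L^2$, the function $z_v$ need not be defined at a given boundary point. We therefore define the *critical cone* by

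$$\mathcal C=\{v\in L^2(0,T)^\ell:\ \text{there are }v_n\in\mathcal R\text{ with }\|v_n-v\|\to0,\ D(v_n)\to0\}.$$

No threshold parameter is involved. Elements of $\mathcal C$ satisfy the usual sign conditions and, by Fatou's lemma, $H_iv_i=0$ a.e. On $K_0\setminus K_\Gamma$ they satisfy $\varsigma z_v\le0$, with equality $|\lambda|$-a.e. If $K_\Gamma=\emptyset$, then $\mathcal C$ is the usual critical cone in $L^2$.

Our two conditions are the following.

**(SSC)** $q(v)>0$ for all $v\in\mathcal C\setminus\{0\}$.

**(L)** For every $t\in(0,T]$ and every nonzero $\xi\in\mathbb R^\ell$ with $\xi_iB_i(t)=0$ for $i=1,\dots,\ell$,

$$\nu|\xi|^2+\frac{4\ln2}{\pi}\,\xi^\top M(t)\,\xi>0.$$

We first explain the role of $B$. For $t\in(0,T]$,

$$\sqrt r\,H(t-r\sigma)\to-\frac{B(t)}{\sqrt{\pi\sigma}}\quad\text{in }L^1(0,1)\text{ as }r\to0.\tag{6.1}$$

Indeed, the terms of (3.5) not involving $\lambda$ are bounded. For $X'\in K_0$, the functions $\sigma\mapsto\sqrt r\,k(X',t-r\sigma)$ are uniformly bounded in $L^1(0,1)$. By Lemma 4.1, they tend to zero unless $X'\in\Gamma\times\{t\}$, and in that case their limit is given by (4.4). Dominated convergence with respect to $|\lambda|$ proves (6.1).

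We say that $\bar u_i$ is *free before $t$* if $u_{a,i}+\varepsilon\le\bar u_i\le u_{b,i}-\varepsilon$ on $(t-\varepsilon,t)$ for some $\varepsilon>0$. Then $H_i=0$ on that interval, and (6.1) gives $B_i(t)=0$.

**Theorem 6.1.** *Assume (A1)–(A5). Let the feasible control $\bar u$ have a multiplier satisfying (SSC) and (L). Then there are $c_0,\varepsilon_0>0$ such that*

$$J(u)\ge J(\bar u)+c_0\|u-\bar u\|^2\quad\text{for all feasible }u\text{ with }\|u-\bar u\|\le\varepsilon_0.\tag{6.2}$$

*Proof.* Otherwise there are feasible $u_n$, with states $y_n$, such that $0<\rho_n=\|u_n-\bar u\|\to0$ and $J(u_n)\le J(\bar u)+o(\rho_n^2)$. We may assume that $v_n=(u_n-\bar u)/\rho_n\rightharpoonup v$.

*Step 1. The limit is critical.* Feasibility gives

$$J(u_n)-J(\bar u)=\mathcal L(u_n)-\mathcal L(\bar u)+\int|y_n-\bar y|\,d|\lambda|.$$

By (3.4), $\rho_n^2z_{v_n}^2=(y_n-\bar y)^2+O(\rho_n^{12/5})$ and $y_n\to\bar y$, both uniformly. Therefore, for large $n$,

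$$\rho_n^2\Big|\int\kappa z_{v_n}^2d\lambda\Big|\le\int|y_n-\bar y|\,d|\lambda|+o(\rho_n^2).$$

The second order expansion of $\mathcal L$ now yields

$$\frac1{\rho_n}\int_0^TH\cdot v_n\,dt+\frac1{2\rho_n^2}\int|y_n-\bar y|\,d|\lambda|+\frac12q(v_n)\le o(1).\tag{6.3}$$

The first two terms are nonnegative, and $q$ is bounded. So these terms are bounded and $\limsup q(v_n)\le0$. Since $z_{v_n}-(y_n-\bar y)/\rho_n\to0$ uniformly by (3.4), we get $D(v_n)\to0$. Mazur's lemma and the convexity of $D$ give $v\in\mathcal C$.

*Step 2. Components with $B_i(t)\ne0$.* Put $e_n=v_n-v$. We have $v_i=0$ where $H_i\ne0$, and $|v_n|\le C/\rho_n$. For $L>0$, (6.3) thus gives

$$\int_{\{|H_i|>L\}}e_{n,i}^2\,dt\le\frac C{\rho_nL}\int_0^TH_iv_{n,i}\,dt\le\frac CL.$$

If $B_i(t)\ne0$, then (6.1) shows that $\{|H_i|\le L\}\cap(t-r,t)$ has measure $o(r)$. Split $e_{n,i}$ according to the size of $|H_i|$ and use Lemma 5.1(i) and (iii). Given $\varepsilon>0$, we choose first $L$ large and then $r$ small to obtain

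$$|W_t(\chi_{(t-r,t)}e_{n,i},f)|\le\varepsilon\|f\|\quad\text{for all }n\text{ and all }f\in L^2(0,T).\tag{6.4}$$

*Step 3. A lower bound for $q(e_n)$.* Since $\sum|M(t)|<\infty$, there is $\nu_0\in(0,\nu)$ such that the left side of (L) is at least $\nu_0|\xi|^2$ for all admissible $t$ and $\xi$.

Fix $\varepsilon>0$ and apply (5.3) to $e_n\rightharpoonup0$. With an error of at most $\varepsilon$, we keep only finitely many times $t$. Choose $r$ so small that the corresponding intervals $(t-r,t)$ are disjoint. By (5.1), we may restrict $e_n$ to $(t-r,t)$ in the term belonging to $t$, with error $o(1)$. If $r$ is small enough, (6.4) allows us to delete the components with $B_i(t)\ne0$, with a further total error of at most $\varepsilon$.

The remaining principal submatrix of $M(t)$ has eigenvalues at least $-(\nu-\nu_0)/\Lambda$. Diagonalize it orthogonally and apply Lemma 5.1(i). The term belonging to $t$ is then at least $-(\nu-\nu_0)\int_{t-r}^t|e_n|^2$. As $\varepsilon$ is arbitrary,

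$$\liminf\big(q(e_n)-\nu_0\|e_n\|^2\big)\ge0.$$

*Step 4. Conclusion.* We have $q(v_n)=q(v)+q(e_n)+o(1)$ and $\|e_n\|^2\to1-\|v\|^2$. Hence $q(v)+\nu_0(1-\|v\|^2)\le0$. This is impossible if $v=0$, and it contradicts (SSC) otherwise. □

### 6.2. Necessity at the final time

In the next theorem, no structure is required of the contact set away from $\Gamma\times\{T\}$. The critical cone may be trivial, so the result cannot be deduced from a condition on that cone.

**Theorem 6.2.** *Assume (A1)–(A5) and (S), and let $\bar u$ be locally optimal in $L^\infty$. Suppose that $K_0\cap(\Gamma\times\{T\})=\{X_1,\dots,X_n\}$ and that, for some $c_1>0$,*

$$\min(\psi_b-\bar y,\ \bar y-\psi_a)(X)\ge c_1\varrho(X,X_j)^2\quad\text{for }X\in K\text{ near }X_j.\tag{6.5}$$

*Let $\xi\in\mathbb R^\ell$ be such that $\bar u_i$ is free before $T$ whenever $\xi_i\ne0$. Then there is a multiplier with*

$$\nu|\xi|^2+\frac{4\ln2}{\pi}\,\xi^\top M(T)\,\xi\ge0.$$

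*Proof.* Define $m(X_j)=\big(\bar b\bar b_y(\hat\eta\cdot\xi)^2\big)(X_j)$, and $m=0$ on $K_1=K_0\setminus\{X_1,\dots,X_n\}$. By (6.5), the $X_j$ are isolated in $K_0$. So $K_1$ is compact and $m\in C(K_0)$. We shall prove that

$$\hat v\in\mathcal R,\quad\varsigma\big(z_{\hat v}+\tfrac\Lambda2m\big)<0\text{ on }K_0\quad\Longrightarrow\quad J'(\bar u)\hat v+\tfrac\nu2|\xi|^2\ge0.\tag{6.6}$$

This suffices. Indeed, a large multiple of $v_0$ satisfies the hypothesis of (6.6). Convex separation then gives a measure $\lambda$ with $\varsigma\lambda\ge0$ and

$$J'(\bar u)v+\int z_v\,d\lambda+\frac\nu2|\xi|^2+\frac\Lambda2\int m\,d\lambda\ge0\qquad\text{for all }v\in\mathcal R.$$

As $\mathcal R$ is a cone, $\lambda$ is a multiplier, and $v=0$ gives the assertion.

Fix $\hat v$ as in (6.6). Choose $\varepsilon>0$ such that the strict inequality persists with $\Lambda$ replaced by any number in $[\Lambda-\varepsilon,\Lambda]$. Let $\mathcal E$ be a space from Lemma 5.1(ii) with $\dim\mathcal E>n(N+1)$. For small $r$ and $\phi\in\mathcal E$ with $\|\phi\|\le1$, put

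$$v(s)=r^{-1/2}\phi\big((T-s)/r\big)\,\xi,\qquad z=z_v,\qquad w=w_v.$$

*Step 1. Estimates for $z$ and $w$.* These functions are $G_0$-potentials of densities of size $O(r^{-1/2})$ and $O(r^{-1})$, respectively. Their Hölder norms are of the same orders, and they vanish for $t\le T-r$.

With $\zeta$ as in the proof of Lemma 4.1, let

$$\Theta=\exp\big(L(t-T+r)/r-\zeta(x)/\sqrt r\big)\quad\text{for }t\ge T-r.$$

For a large fixed $L$, we have $\Theta_t+A\Theta+\alpha\Theta\ge\Theta$, and $\Theta\ge1$ on the lateral boundary. The comparison principle gives first $|z|\le Cr^{-1/2}\Theta$ and then $|w|\le Cr^{-1}\Theta$. Thus

$$|z|+|w|=O(e^{-c/\sqrt r})\quad\text{on a fixed neighbourhood of }K_1.\tag{6.7}$$

*Step 2. Choice of $\phi$.* Impose the $n$ linear conditions $z(X_j)=0$. The function $z$ is the $G_0$-potential of the density $f$ given by $-\alpha z$ in $Q$ and by $-\beta z-\bar b\,\eta\cdot v$ on $\Sigma$. Since $\mathcal E\subset C_c(0,1)$ is finite dimensional, $|v(s)|\le Cr^{-3/4}(T-s)^{1/4}$. Together with Step 1, this gives

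$$|f(Y)|\le Cr^{-1}\varrho(Y,X_j)^{1/2}.$$

By (2.3), the integrals $g_j=\int_{Q\cup\Sigma}\nabla_xG_0(X_j,Y)f(Y)\,dY\in\mathbb R^N$ converge absolutely. They depend linearly on $\phi$. Hence there is $\phi_r\in\mathcal E$ of norm one with $z(X_j)=0$ and $g_j=0$ for all $j$. Let $v_r$ be the corresponding direction. Then

$$z(X)=\int_{Q\cup\Sigma}\big[G_0(X,Y)-G_0(X_j,Y)-(x-x_j)\cdot\nabla_xG_0(X_j,Y)\big]f(Y)\,dY.$$

Put $\rho=\varrho(X,X_j)$. On $\{T-s\le2\rho^2\}$, each of the three terms contributes at most $Cr^{-1}\rho^{3/2}$ by (2.3). On $\{T-s>2\rho^2\}$, Taylor's formula and (2.3) bound the contribution by $Cr^{-1}\rho^2\int_{2\rho^2}^\infty\sigma^{-5/4}d\sigma$. Therefore

$$|z(X)|\le Cr^{-1}\varrho(X,X_j)^{3/2}.\tag{6.8}$$

Moreover, $v_r\rightharpoonup0$ as $r\to0$. Lemma 5.3 and the scale invariance of $W$ give

$$w(X_j)=q_{X_j}(v_r)=m(X_j)W(\phi_r)+o(1),\qquad W(\phi_r)\in[\Lambda-\varepsilon,\Lambda].\tag{6.9}$$

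*Step 3. Feasibility.* Let $u_r=\bar u+r^3v_r+r^6\hat v$. For small $r$, it belongs to $U_{ad}$ by convexity, and $\|u_r-\bar u\|_\infty=O(r^{5/2})$. Uniformly on $\overline Q$,

$$y_{u_r}-\bar y=r^3z+r^6\big(z_{\hat v}+\tfrac12w\big)+o(r^6).$$

By (6.8), Step 1 and Young's inequality,

$$r^3|z(X)|+r^6|w(X)-w(X_j)|\le Cr^2\rho^{3/2}+Cr^5\rho^{1/2}\le c_1\rho^2+O(r^{20/3}).$$

With (6.9) and the choice of $\hat v$, it follows that $\varsigma(X_j)(y_{u_r}-\bar y)(X)\le c_1\rho^2$ on a fixed neighbourhood of $X_j$, for small $r$. By (6.5), the state constraint holds there. It holds on a fixed neighbourhood of $K_1$ by (6.7), since $\varsigma z_{\hat v}<0$ on $K_1$. On the rest of $K$ it is uniformly inactive. Thus $u_r$ is feasible.

*Step 4. The cost.* Let $\lambda_0$ be any multiplier. Its function $H$ satisfies $H\cdot v_r=0$, because the relevant components are free. Hence $J'(\bar u)v_r=-\int_{K_1}z\,d\lambda_0$, which is exponentially small by (6.7). By Lemma 4.2(iii), $J''(\bar u)v_r^2\to\nu|\xi|^2$. Consequently

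$$0\le J(u_r)-J(\bar u)=r^6\big(J'(\bar u)\hat v+\tfrac\nu2|\xi|^2+o(1)\big).$$

This proves (6.6). □

### 6.3. Finitely many point constraints

For finite $K$, under the following regularity hypotheses, Theorem 6.1 has a converse.

**Theorem 6.3.** *Assume (A1)–(A5). Let $K$ be finite and let $\lambda$ be a multiplier. Suppose that*

(a) *$v\mapsto z_v|_{K_0}$ maps $\mathcal R\cap(-\mathcal R)$ onto $\mathbb R^{K_0}$;*

(b) *$\bar u_i$ is free before $t$ whenever $(x,t)\in K_\Gamma$, $\eta_i(x)\ne0$ and $B_i(t)=0$.*

*Then (6.2) holds for some $c_0,\varepsilon_0>0$ if and only if (SSC) and (L) hold.*

*Proof.* By Theorem 6.1, only necessity remains. Assume (6.2).

*Step 1. Coercivity on $\mathcal C_0$.* Let $v\in\mathcal C_0$. By (a) and the implicit function theorem, there are controls $u_\varepsilon=\bar u+\varepsilon v+O(\varepsilon^2)$ with $y_{u_\varepsilon}=\bar y+\varepsilon z_v$ on $K_0$. The correction is taken in a fixed finite dimensional subspace of $\mathcal R\cap(-\mathcal R)$. For small $\varepsilon>0$, the control $u_\varepsilon$ is feasible, and

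$$\int(y_{u_\varepsilon}-\bar y)\,d\lambda=0,\qquad\int_0^T H\cdot(u_\varepsilon-\bar u)\,dt=0.$$

Expanding $\mathcal L$, we obtain $q(v)=\mathcal L''(\bar u)v^2\ge2c_0\|v\|^2$.

*Step 2. Condition (L).* Fix $t$. If $\eta_i$ vanishes at all contact points of $\Gamma\times\{t\}$, then the $i$-th row of $M(t)$ is zero. By (b), it therefore suffices to consider $\xi\ne0$ supported on components that are free before $t$.

Take $\mathcal E$ from Lemma 5.1(ii) with $\dim\mathcal E>\#K_0$. Choose $\phi_r\in\mathcal E$ of norm one such that $v_r=r^{-1/2}\phi_r((t-\cdot)/r)\,\xi$ satisfies $z_{v_r}=0$ on $K_0$. Then $v_r\in\mathcal C_0$ for small $r$. By (5.1) and (5.3),

$$2c_0|\xi|^2\le q(v_r)=\nu|\xi|^2+W(\phi_r)\,\xi^\top M(t)\xi+o(1).$$

Letting $r\to0$ and then $\varepsilon\to0$ gives (L).

*Step 3. Condition (SSC).* By Step 1 and the continuity of $q$, it suffices to show that $\mathcal C\subset\overline{\mathcal C_0}$. Let $v\in\mathcal C$, with approximating sequence $v_n$. The truncations

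$$\tilde v_n=n\big(\operatorname{Proj}_{U_{ad}}(\bar u+v/n)-\bar u\big)$$

lie in $\mathcal R$, converge to $v$, and satisfy $H_i\tilde v_{n,i}=0$. Let $(x,t)\in K_\Gamma$ and $\eta_i(x)\ne0$. There are two cases.

If $B_i(t)\ne0$, then (4.4) gives $|H_i(s)|\ge c(t-s)^{-1/2}$ just before $t$. There $\tilde v_{n,i}=0$, and the contribution of $v_{n,i}$ to $Iv_{n,i}(t)$ is $O(D(v_n))$. Hence $I(v_{n,i}-\tilde v_{n,i})(t)\to0$.

If $B_i(t)=0$, then $\bar u_i$ is free before $t$. Since $(t-s)^{-1/2}\notin L^2$, we can achieve $I(v_{n,i}-\tilde v_{n,i})(t)=0$ by adding to $\tilde v_{n,i}$ a bounded function of norm at most $1/n$, supported just before $t$. This preserves the properties of $\tilde v_n$, and it changes the Abel integrals at the other contact times by $o(1)$.

By (4.4), we now have $z_{\tilde v_n}-z_{v_n}\to0$ on $K_0$, so $D(\tilde v_n)\to0$. By (a), a further correction of size $o(1)$ moves $\tilde v_n$ into $\mathcal C_0$. □

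## 7. Some applications

### 7.1. Cases in which (L) is automatic

If $b$ does not depend on $y$, we may take $\kappa=0$. Then $M=0$ and $q=\mathcal L''(\bar u)$.

Next suppose that, for each $i$, the function $\varsigma\bar b\,\eta_i$ does not change sign on $K_\Gamma$. Then $B_i(t)=0$ forces $\eta_i=0$ $|\lambda|$-a.e. on $\Gamma\times\{t\}$, so the $i$-th row of $M(t)$ vanishes. This covers the cooling law $b=y-y_{ext}$ with $\eta_i\ge0$, when only an upper bound $\psi_b>y_{ext}$ is active.

In both cases, under (A1)–(A5), condition (SSC) alone implies (6.2), for $K=\overline Q$ and in every dimension.

### 7.2. An example with threshold $4\ln2/\pi$

Let $\Omega=(0,1)$, $T=2$, $\ell=1$, $F=0$ and $K=\overline Q$. Consider

$$y_t=y_{xx},\qquad y(\cdot,0)=0,$$

$$-y_x+(1+y)u=0\ \text{ at }x=0,\qquad y_x+y+2(1+y)u=0\ \text{ at }x=1.$$

Thus $b=1+y$, $\eta(0)=1$ and $\eta(1)=2$. Let $u_b=1$, let $u_a=0$ on $(0,1)$ and $u_a=-1$ on $(1,2)$, and put

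$$\psi_a=x+t-3,\qquad\psi_b=(x+2-t)\Big(\big(x-\tfrac12\big)^2+\big((1-t)^+\big)^2\Big).$$

The control $\bar u=0$ has the state $\bar y=0$. The lower bound is active at $(1,2)$. The upper bound is active at $(0,2)$ and on the segment $\{\frac12\}\times[1,2]$. Conditions (A5) and (6.5) hold.

Here $k(X,s)=-k_x(t-s)$ with $k_x>0$. Up to exponentially small terms, the kernels at the end points are given by the half-line Neumann and Robin kernels, $(\pi\sigma)^{-1/2}$ and $(\pi\sigma)^{-1/2}-e^\sigma\operatorname{erfc}\sqrt\sigma$. Hence, as $\sigma\to0$,

$$k_0(\sigma)=\frac1{\sqrt{\pi\sigma}}+o(1),\qquad k_1(\sigma)=\frac2{\sqrt{\pi\sigma}}-2+o(1),\qquad k_{1/2}(\sigma)=o(1).\tag{7.1}$$

For a measure $\omega$ on $K_0$, let $P_\omega(s)=\int_{\{t>s\}}k_x(t-s)\,d\omega(x,t)$. Define

$$\lambda=\delta_{(0,2)}-\tfrac12\delta_{(1,2)}+\delta_{1/2}\otimes dt|_{[1,2]},\qquad u_d=-\frac1\nu\big(P_\lambda+\chi_{(0,1)}\big).$$

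By (7.1), $u_d$ is bounded. Formula (3.5) gives $H=\chi_{(0,1)}$, so $\lambda$ is a multiplier.

**Theorem 7.1.** *In this example, $\mathcal C=\{0\}$ for every $\nu>0$. If $\nu>4\ln2/\pi$, then $\bar u=0$ satisfies (6.2). If $\nu<4\ln2/\pi$, then $\bar u=0$ is not locally optimal, even in $L^\infty$.*

*Proof.* Every $v\in\mathcal C$ vanishes on $(0,1)$ and satisfies

$$\int_1^tk_{1/2}(t-s)v(s)\,ds=0\quad\text{for }1\le t\le2.$$

By Titchmarsh's theorem [11], the lower end points of supports add under convolution. Since $k_{1/2}>0$, it follows that $v=0$.

We have $B(2)=1-\frac12\cdot2=0$ and $M(2)=1-\frac12\cdot4=-1$, while $M(t)=0$ for $t<2$. Thus (L) means $\nu>\Lambda$, and Theorem 6.1 gives the second assertion.

For the last assertion, suppose that $P_\omega(s)=0$ for a.e. $s$ with $1<s<2$. Let $\omega_0$ and $\omega_1$ be the masses of $\omega$ at the points $(0,2)$ and $(1,2)$. By (7.1),

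$$\frac{\omega_0+2\omega_1}{\sqrt{\pi(2-s)}}-2\omega_1+o(1)=0\quad\text{as }s\to2.$$

Hence $\omega_0=\omega_1=0$. We use this observation twice.

First, it applies to the difference of two multipliers, because the control bounds are inactive for $1<s<2$. So every multiplier has $M(2)=-1$.

Second, it yields (S). If (S) failed, separation would give $\omega\ne0$ with $\varsigma\omega\ge0$ and $\int z_v\,d\omega\ge0$ for all $v\in\mathcal R$. Then $P_\omega(s)=0$ for a.e. $1<s<2$, so $\omega$ would be a positive measure on the segment. But $v\equiv1$ belongs to $\mathcal R$ and gives $z_v<0$ there, a contradiction.

Theorem 6.2 therefore applies, and local optimality in $L^\infty$ implies $\nu\ge\Lambda$. □

Thus, already for $N=1$, a positive Tikhonov parameter and positivity on the critical cone do not ensure local optimality for bilinear boundary controls. The constant in Theorems 6.1 and 6.2 cannot be improved. The case $\nu=4\ln2/\pi$ of the example is not decided here.

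## References

[1] Alikhanov, A. A.: A priori estimates for solutions of boundary value problems for fractional-order equations. Differ. Equ. 46 (2010), pp. 660–666.

[2] Aronna, M. S., Bonnans, J. F., Kröner, A.: State constrained control-affine parabolic problems II: Second order sufficient optimality conditions. arXiv:1909.05056.

[3] Casas, E., Chrysafinos, K., Mateos, M.: Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114.

[4] Casas, E., de los Reyes, J. C., Tröltzsch, F.: Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. SIAM J. Optim. 19 (2008), pp. 616–643.

[5] Casas, E., Mateos, M., Rösch, A.: New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621.

[6] de los Reyes, J. C., Merino, P., Rehberg, J., Tröltzsch, F.: Optimality conditions for state-constrained PDE control problems with time-dependent controls. Control Cybernet. 37 (2008), pp. 5–38.

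[7] Eidel'man, S. D., Ivasishen, S. D.: Investigation of the Green matrix for a homogeneous parabolic boundary value problem. Trans. Moscow Math. Soc. 23 (1970), pp. 179–242.

[8] Krumbiegel, K., Rehberg, J.: Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints. SIAM J. Control Optim. 51 (2013), pp. 304–331.

[9] Lions, P.-L.: The concentration-compactness principle in the calculus of variations. The limit case, part 1. Rev. Mat. Iberoamericana 1 (1985), pp. 145–201.

[10] Raymond, J.-P., Tröltzsch, F.: Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints. Discrete Contin. Dynam. Systems 6 (2000), pp. 431–450.

[11] Titchmarsh, E. C.: The zeros of certain integral functions. Proc. London Math. Soc. 25 (1926), pp. 283–302.

[12] Wente, H. C.: An existence theorem for surfaces of constant mean curvature. J. Math. Anal. Appl. 26 (1969), pp. 318–344.

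[13] Zowe, J., Kurcyusz, S.: Regularity and stability for the mathematical programming problem in Banach spaces. Appl. Math. Optim. 5 (1979), pp. 49–62.
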